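\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}
\title{The price of weak clusterability for $k$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang and Monteleoni proved that suitably seeded stochastic $k$-means approaches an optimal solution at rate $O(\frac1t)$ if that solution is $f$-clusterable, a margin condition, with $f>64^2$. We determine how far this assumption can be weakened. For every $k\ge2$, we embed any binary constraint problem with $\Theta(1/f^2)$ variables and $k$ values into a dataset whose optimal clusterings are $f$-clusterable. Under the randomized Exponential Time Hypothesis, no algorithm can then avoid a factor $k^{\Omega(1/f^2)}$ in its running time. The bound is tight in both $k$ and $f$. We give a seeding algorithm that outputs each $f$-clusterable clustering \emph{exactly} with probability $k^{-O(1/f^2)}$, regardless of the number of points, the dimension and the cluster sizes. In particular, $k$-means is solvable in polynomial time for every constant $f>0$, which was known for $f\ge1$.
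\end{abstract}

\section{Introduction}
Stochastic $k$-means \cite{BB,Sculley} is a version of Lloyd's algorithm that updates the centroids from small random samples. Tang and Monteleoni \cite{TM} gave two guarantees for it. The first is convergence to some stationary point at rate $O(\frac1t)$. The second, their Theorem 2, is convergence to a \emph{prescribed} stationary point, such as the global optimum. It holds with high probability if the clusters of that point are separated by a margin of strength $f>64^2$. The size of this constant leaves much open. Does the guarantee break down at some smaller constant? Could a different seeding, learning rate or algorithm handle $f\to0$, and at what cost? We answer these questions up to the constant in an exponent.

A dataset $X$ is a multiset of $n$ points of $\mathbb R^d$. We always assume that $k\ge2$ and that $X$ has more than $k$ distinct points. A clustering $A=\{A_r,r\in[k]\}$ is a partition of $X$ into $k$ nonempty parts, with sizes $n_r$, means $c_r$ and cost $\phi=\phi(A):=\sum_r\sum_{x\in A_r}\|x-c_r\|^2$.

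\begin{defn}[$f$-clusterability]\label{def:f}
A clustering $A$ is $f$-clusterable if its means are distinct and its margin
\[
\delta:=\min_{r\ne s}\ \min_{x\in A_r}\frac{\|x-c_s\|^2-\|x-c_r\|^2}{\|c_r-c_s\|}
\]
satisfies $\delta\ge f\sqrt\phi\,\big(\frac1{\sqrt{n_r}}+\frac1{\sqrt{n_s}}\big)$ for all $r\ne s$.
\end{defn}

The fraction is twice the signed distance from $x$ to the bisector of $c_r$ and $c_s$. So Definition \ref{def:f} is Assumption B of \cite{TM} without its lower bound on $f$. For $f>0$, an $f$-clusterable clustering is a stationary point of Lloyd's algorithm.

\paragraph{Notation:}
We write $\phi_{opt}$ for the optimal cost, $\phi_r$ for the cost of $A_r$, and $r(x)$ for the label of $x$ in $A$. The standard basis vectors are $e_i$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. ETH means the randomized Exponential Time Hypothesis: for some $c>0$, no bounded-error algorithm solves 3-SAT with $\nu$ variables in time $O(2^{c\nu})$.

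\section{Related work and our contributions}
Later analyses of stochastic $k$-means \cite{DMS,Sch} concern stationarity and termination. The work closest to ours is on recovering an optimal clustering.

\paragraph{Proximity conditions}
Definition \ref{def:f} simplifies the conditions of Kumar and Kannan \cite{KK} and Awasthi and Sheffet \cite{AS}. Those use the spectral norm of the residual matrix in place of its Frobenius norm $\sqrt\phi$, and they need large constants. The strongest result we know that applies to Definition \ref{def:f} is due to Li, Li, Ling, Strohmer and Wei \cite[Theorem 3.1]{Li}. It implies that for $f\ge1$ an $f$-clusterable clustering is the unique optimum, and that a semidefinite program finds it. Uniqueness fails for every $f<1$. For the points $-1$, $1$ and sufficiently many copies of $0$, both clusterings that isolate an endpoint are $f$-clusterable.

\paragraph{Weak stability conditions}
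An $f$-clusterable optimum is $f^2$-distributed in the sense of Awasthi, Blum and Sheffet \cite{ABS}, who gave an approximation scheme under that condition. Goyal, Jaiswal and Kumar \cite{GJK} improved its running time to $dn^3(k/\epsilon)^{O(1/(f^2\epsilon^2))}$. This does not give efficient exact recovery, because $f$-clusterable clusterings can have costs that are arbitrarily close. Ackerman and Ben-David \cite{AB} and Dutta, Vijayaraghavan and Wang \cite{DVW} measure stability relative to the diameter or to the distances between means. For a small stability parameter their running times have exponents that grow with $k$.

\paragraph{Ideas we use}
In high dimension a point attracts its own centroid, which creates many stationary points \cite{SL}. Our construction stores variables this way. Grouping variables to get hardness for large alphabets is standard; see \cite{Traxler}. Our algorithm describes the target relative to a constant-factor solution and treats a few clusters as exceptional, as in \cite{ABS,GJK}. It guesses the mistakes of a classifier, as \cite{DVW} does for the perceptron. It also draws on Maurey's sampling argument \cite{Pisier} and on the Gaussian observations of increasing precision in stochastic localization \cite{Eldan}. Counting solutions through a success probability follows Karger and Stein \cite{KS}.

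\paragraph{Our contributions}
Theorem \ref{thm:embed} realizes any binary constraint problem on $[k]^\ell$ through the costs of $k^\ell$ clusterings, all $f$-clusterable with $f=1/(3\sqrt\ell)$. Theorem \ref{thm:lower} deduces that any extension of Theorem 2 of \cite{TM} to small $f$ loses a factor $k^{\Omega(1/f^2)}$. This is unconditional for a prescribed stationary point, and it assumes ETH for the global optimum. Theorem \ref{thm:upper} shows that a factor $k^{O(1/f^2)}$ always suffices. So there is no computational threshold at any constant $f$. For fixed $k$, polynomial time extends to $f$ of order $1/\sqrt{\log n}$ and, under ETH, no further. Proofs are in the appendices.

\section{Constraint problems inside clusterable datasets}\label{sec:lower}
\subsection{Anchors, variables and witnesses}
Consider assignments $\tau:[\ell]\to[k]$. A \emph{clause} is a tuple $(u,v,r,s)$ with $u\ne v$, and $\tau$ satisfies it if $\tau(u)=r$ and $\tau(v)=s$. Fix a list of $Q\ge0$ clauses, and let $F(\tau)$ be the number that $\tau$ satisfies.

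Let $C_1$ be a large absolute integer constant. Put $M:=C_1(Q+1)^2$ and $\eta:=1/M$. Take any integer $N\ge C_1Mk\ell^2$ such that $2N$ is a square. For $y\in\mathbb R^\ell$ and $\beta\in\mathbb R^k$, write
\[
[y,\beta]:=\big(y,\beta/\sqrt{2N}\big)\in\mathbb R^{\ell+k}.
\]
The dataset has three kinds of points. A point of weight $w$ is included $Mw$ times.
\begin{description}
\item[Anchors] For $j\in[k]$, the point $[0,2e_j]$ with weight $N$.
\item[Variables] For $v\in[\ell]$, the point $[e_v,0]$ with weight $1$.
\item[Witnesses] For each clause $(u,v,r,s)$, the points $[y,10e_r+13e_{s'}]$ and $[-y,10e_{s'}]$, each with weight $\eta$. If $s\ne r$, then $s':=s$ and $y:=2e_u-2e_v$. If $s=r$, then $s'$ is any label other than $r$ and $y:=2e_u+2e_v$.
\end{description}
Each anchor holds one centroid. A variable can join any cluster, and it pulls that centroid toward itself enough to create a margin. A witness is too light to disturb the centroids, but its cost records where two variables went. To first order, a point $x=[y,\beta]$ prefers the label $j$ with the largest integer \emph{score}
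\[
h_j(x,\tau):=\beta_j+\sum_{v:\tau(v)=j}y_v .
\]

\begin{lm}\label{lm:score}
For every $\tau$, every data point has a unique label of largest score. This label is $j$ for anchor $j$ and $\tau(v)$ for variable $v$. The largest scores of the $2Q$ witnesses add up to $23Q+F(\tau)$.
\end{lm}

Let $A^\tau$ be the clustering that gives every point this label. Expanding distances and costs in powers of $1/N$ leads to our first theorem.

\begin{thm}\label{thm:embed}
Let $k\ge2$ and $\ell\ge1$. The dataset above has the following properties.
\begin{enumerate}
\item The $k^\ell$ clusterings $A^\tau$ are distinct and $\frac1{3\sqrt\ell}$-clusterable.
\item For an explicit rational $\Gamma$ and all $\tau$, $\ \big|\phi(A^\tau)-\Gamma+\frac{2F(\tau)}N\big|\le\frac1{4N}$.
\item Every optimal clustering is $A^\tau$ for a maximizer $\tau$ of $F$.
\end{enumerate}
For the smallest choice of $N$, the dataset and $\Gamma$ are computable in time $(k\ell(Q+1))^{O(1)}$.
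\end{thm}

\paragraph{Remark:}
Proposition 1 of \cite{TM} turns a large $f$ into a neighborhood of attraction. Its radius is $f^2\phi/16^2$ in the distance $\sum_rn_r\|c'_r-c_r\|^2$. For $f\le\frac13$ no radius of the form $g(f,k)\phi$ with $g>0$ is valid. All the $A^\tau$ lie within distance $O(k/N)\phi$ of one another, and $N$ is arbitrary (Appendix \ref{app:lower}). So for small $f$ it is not enough to seed near the target.

\subsection{Lower bounds}
Taking no clauses gives many equally clusterable targets. Encoding Max-Cut, with about $\log_2k$ vertices per variable, gives hardness.

\begin{thm}\label{thm:lower}
\begin{enumerate}
\item For all $k\ge2$ and $0<f\le\frac13$, some dataset has at least $k^{1/(18f^2)}$ $f$-clusterable clusterings. Every randomized algorithm therefore outputs, or converges to, some particular one of them with probability at most $k^{-1/(18f^2)}$.
\item Assume ETH. Consider the task of finding, with probability $\frac23$, centroids of cost at most $(1+n^{-2})\phi_{opt}$, given $f$ and a dataset all of whose optimal clusterings are $f$-clusterable. There is an absolute $\epsilon>0$ such that:
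\begin{enumerate}
\item for each fixed $k\ge2$, no algorithm does this in time $k^{\epsilon/f^2}\mathrm{poly}(nd)$;
\item for each sufficiently small fixed $f$, with $k$ part of the input, no algorithm does this in time $O((nd)^{\epsilon/f^2})$.
\end{enumerate}
\end{enumerate}
\end{thm}

\paragraph{Remark:}
Part 2 limits convergence rates. Take any iterative method whose seeding and steps run in polynomial time, such as stochastic $k$-means. Suppose that on these datasets its cost $\phi^t$ obeys a guarantee of the form in \cite{TM},
\[
Pr\{G_t\}\ge\gamma,\qquad E[\phi^t-\phi_{opt}\mid G_t]\le K\phi_{opt}/t .
\]
By Markov's inequality, the best of $O(1/\gamma)$ runs of length $\lceil2Kn^2\rceil$ solves the task. So $K/\gamma$ cannot be bounded by $k^{\epsilon/f^2}\mathrm{poly}(nd)$ (we take $K\ge1$).

\paragraph{Remark:}
The Frobenius norm in Definition \ref{def:f} matters. If $\sqrt\phi$ is replaced by the spectral norm of the residual matrix, every $A^\tau$ satisfies the condition with $f=\frac13$, for all $\ell$ (Appendix \ref{app:lower}). The spectral version is thus NP-hard at a constant $f$, already for $k=2$. The next section shows that the version of \cite{TM} is tractable at every constant.

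\section{A seeding algorithm that meets the lower bound}\label{sec:upper}
Fix $0<f\le1$ and an unknown $f$-clusterable target $A$. Put $\rho_r:=f\sqrt{\phi/n_r}$. For $r\ne s$, $x\in A_r$ and $y\in A_s$ we have
\begin{equation}\label{eq:sep}
\|c_r-c_s\|\ge\rho_r+\rho_s,\quad
\|x-c_s\|^2-\|x-c_r\|^2\ge(\rho_r+\rho_s)^2,\quad
\|x-y\|\ge\rho_r+\rho_s .
\end{equation}
The first inequality is the average of the margin condition over $A_r$, and the second follows from it. For the third, add the margin conditions of $x$ and $y$ to get $\langle x-y,c_r-c_s\rangle\ge(\rho_r+\rho_s)\|c_r-c_s\|$.

\subsection{Guessing a sketch of the target}
We compute once, in polynomial time, a reference clustering $B$ of cost $\psi=O(\phi_{opt})$ \cite{JV}. It fixes the cost of the target up to a factor $O(1/f^2)$.

\begin{lm}\label{lm:ratio}
$\phi\le16\psi/f^2$.
\end{lm}

\begin{defn}[Sketch]
A sketch consists of a number $\Phi>0$ and, for each $r\in[k]$, a pivot $p_r\in\mathbb R^d$ and numbers $N_r>0$ and $a_r\ge0$. Put $\sigma_r:=f\sqrt{\Phi/N_r}$. The sketch fits $A$ if, for some labeling of the clusters,
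\begin{description}
\item[(S1)] $\phi/2\le\Phi\le\phi$ and $n_r\le N_r\le4n_r$, so that $\rho_r^2/8\le\sigma_r^2\le\rho_r^2$;
\item[(S2)] $\|c_r-p_r\|\le\|c_r-p_s\|$ for all $r,s$, and $\sum_rn_r\|c_r-p_r\|^2\le2\phi+2\psi$;
\item[(S3)] $0\le\|c_r-p_r\|^2-a_r\le\sigma_r^2/16$.
\end{description}
\end{defn}

All but $O(1/f^2)$ clusters of $A$ resemble a cluster of $B$. This makes a fitting sketch short to describe, even when $k$ is large.

\begin{lm}\label{lm:sketch}
There is a decoding rule, depending only on $X$, $B$ and $f$, that maps some string of $O(f^{-2}\log k)$ bits to a sketch that fits $A$.
\end{lm}

A sketch gives each point a radius, a weight and a list of candidate labels:
\begin{gather*}
d_r(x):=\sqrt{\|x-p_r\|^2+a_r},\qquad R_x:=9\min_rd_r(x),\\
w_x:=\frac{R_x^2}{f^2\Phi},\qquad L_x:=\{r:d_r(x)\le R_x\}.
\end{gather*}

\begin{lm}\label{lm:labels}
If the sketch fits $A$, then
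\begin{enumerate}
\item $r(x)\in L_x$ for every $x$;
\item $\sum_xR_x^2=O(\phi)$, and so $\sum_xw_x=O(1/f^2)$;
\item if $r\ne s$ both lie in $L_x$, then $\sigma_r+\sigma_s\le4R_x$ and $\|c_r-p_r\|\le2R_x$.
\end{enumerate}
\end{lm}

\subsection{Lloyd steps with random corrections}
Algorithm \ref{alg:seed} keeps an estimate $\theta_r$ of $\theta_r^*:=c_r-p_r$. In each round it labels the points, guesses a few corrections to the labels, recomputes weighted means and adds Gaussian noise. The noise level halves from one round to the next. We set $\Lambda:=8\sqrt{\ln k}$ and $T:=\lceil2\log_2(n/f)\rceil+C_2$, for a large absolute integer $C_2$. A run that meets an undefined operation is discarded.

\begin{algorithm}[t]
\caption{Seeding by random corrections}\label{alg:seed}
\begin{algorithmic}
\STATE Decode a sketch from uniformly random bits (Lemma \ref{lm:sketch}); set $\theta^0_r\leftarrow0$ for all $r$
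\FOR{$t=0,\dots,T$}
\STATE For each $x$: $\ s_x\leftarrow\arg\min_{s\in L_x}\big\{d_s(x)^2-2\langle x-p_s,\theta^t_s\rangle+2^{-t}R_x\sigma_s\big\}$
\STATE If $t=T$, return the clustering given by the labels $s_x$, and its means
\FOR{$x\in X$ and $r\in L_x\setminus\{s_x\}$, independently}
\STATE $z\leftarrow2^t(\sigma_r+\sigma_{s_x})/R_x$
\STATE Draw $J_{x,r}\sim\mathrm{Poisson}\big(\frac{w_xz}{k^2(1+z^2)}\big)$; set $\omega_{x,r}\leftarrow J_{x,r}/(w_xz)$
\ENDFOR
\STATE Set $\omega_{x,r}\leftarrow0$ for $r\notin L_x$, and $\omega_{x,s_x}\leftarrow1-\sum_{r\ne s_x}\omega_{x,r}$
\FOR{$r\in[k]$, independently}
\STATE $\hat n_r\leftarrow$ the point of $[N_r/4,N_r]$ closest to $\sum_x\omega_{x,r}$
\STATE $\hat\theta_r\leftarrow\frac1{\hat n_r}\sum_x\omega_{x,r}(x-p_r)$; draw $\theta_r^{t+1}\sim\mathcal N\big(\hat\theta_r,(2^{-t-1}\sigma_r/\Lambda)^2I\big)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

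\subsection{Proof sketch of the upper bound}
Fix a fitting sketch, and let $P$ be the law of the run. We compare it with the law $P^*$ of a \emph{guided} run, which knows $A$ and differs in two ways.
\begin{itemize}
\item It draws $J_{x,r}\sim\mathrm{Poisson}(w_xz)$ if $r=r(x)$, and sets $J_{x,r}=0$ otherwise.
\item It draws $\theta_r^{t+1}$ around $\theta_r^*$ instead of $\hat\theta_r$, with the same covariance.
\end{itemize}
In the guided run, $\omega_{x,r}$ is an unbiased estimate of the indicator of $x\in A_r$. Apart from a small total, only mislabeled points contribute to the relative entropy of the two laws. The contribution of a mislabeled point grows geometrically with $t$, but the point stops being mislabeled once the noise falls below its margin. So each point is charged $O(w_x\log k)$ in total, however many rounds there are. The penalty $2^{-t}R_x\sigma_s$ favors large clusters. It prevents a point from being charged again for each scale of cluster size.

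\begin{lm}\label{lm:kl}
If the sketch fits $A$, then $\mathrm{KL}(P^*\|P)=O(f^{-2}\log k)$, and the guided run returns $A$ with probability at least $\frac12$.
\end{lm}

A change of measure now gives the result.

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ such that, for every dataset, every $k\ge2$ and every $0<f\le1$, Algorithm \ref{alg:seed} returns each $f$-clusterable clustering with probability at least $k^{-C/f^2}$. Consequently:
\begin{enumerate}
\item a dataset has at most $k^{C/f^2}$ $f$-clusterable clusterings;
\item given $B$, all of them can be listed with probability $0.99$ in $k^{O(1/f^2)}nd\log n$ operations. If some optimal clustering is $f$-clusterable, this solves $k$-means exactly.
\end{enumerate}
\end{thm}

\paragraph{Remark:}
An operation is a step of real arithmetic or a draw of a bit, a scalar Gaussian or a Poisson variable. On success the seeds are the target centroids themselves, so no stochastic phase is needed. The conditions in \cite{TM} on the ratios of cluster sizes and on the spread of each cluster are not needed either.

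\section{Discussion and open problems}
Theorem \ref{thm:upper} gives polynomial time whenever $f=\Omega(\sqrt{\log k/\log n})$. For fixed $k$, ETH rules this out for any $f=o(1/\sqrt{\log n})$, by replicating the points of our construction (Appendix \ref{app:lower}). Three questions remain. First, the constants in our two exponents are far apart, and we do not know the true one. Second, our hard datasets have dimension $k+\Theta(1/f^2)$, and the price may be lower in fixed dimension. Third, our seeding reads the whole dataset $O(\log(n/f))$ times. Do restarts of a standard method, such as $k$-means++ followed by stochastic $k$-means, succeed with probability $k^{-O(1/f^2)}$ as well?

\begin{thebibliography}{99}\small
\bibitem{AB} M. Ackerman and S. Ben-David. Clusterability: a theoretical study. AISTATS, 2009.
\bibitem{ABS} P. Awasthi, A. Blum and O. Sheffet. Stability yields a PTAS for $k$-median and $k$-means clustering. FOCS, 2010.
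\bibitem{AS} P. Awasthi and O. Sheffet. Improved spectral-norm bounds for clustering. APPROX-RANDOM, 2012.
\bibitem{BB} L. Bottou and Y. Bengio. Convergence properties of the $k$-means algorithms. NIPS, 1994.
\bibitem{DMS} S. Dasgupta, G. Mahajan and G. So. Convergence of online $k$-means. arXiv:2202.10640.
\bibitem{DVW} A. Dutta, A. Vijayaraghavan and A. Wang. Clustering stable instances of Euclidean $k$-means. arXiv:1712.01241.
\bibitem{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal., 2013.
\bibitem{GJK} D. Goyal, R. Jaiswal and A. Kumar. Streaming PTAS for constrained $k$-means. arXiv:1909.07511.
\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci., 2001.
\bibitem{JV} K. Jain and V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. J. ACM, 2001.
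\bibitem{KS} D. Karger and C. Stein. A new approach to the minimum cut problem. J. ACM, 1996.
\bibitem{KK} A. Kumar and R. Kannan. Clustering with spectral norm and the $k$-means algorithm. FOCS, 2010.
\bibitem{Li} X. Li, Y. Li, S. Ling, T. Strohmer and K. Wei. When do birds of a feather flock together? $k$-means, proximity, and conic programming. arXiv:1710.06008.
\bibitem{Pap} C. Papadimitriou. \emph{Computational Complexity}. Addison-Wesley, 1994.
\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'Analyse Fonctionnelle, 1980--81.
\bibitem{Sch} G. Schwartzman. Mini-batch $k$-means terminates within $O(d/\epsilon)$ iterations. arXiv:2304.00419.
\bibitem{Sculley} D. Sculley. Web-scale $k$-means clustering. WWW, 2010.
\bibitem{SL} D. Silva-S\'anchez and R. Lederman. An observation on Lloyd's $k$-means algorithm in high dimensions. arXiv:2506.14952.
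\bibitem{TM} C. Tang and C. Monteleoni. Convergence rate of stochastic $k$-means. arXiv:1610.04900.
\bibitem{Traxler} P. Traxler. The time complexity of constraint satisfaction. IWPEC, 2008.
\end{thebibliography}

\appendix
\section{Appendix: proofs for Section \ref{sec:lower}}\label{app:lower}

\begin{proof}[\textbf{Proof of Lemma \ref{lm:score}}]
Anchor $j$ scores $2$ on label $j$, variable $v$ scores $1$ on label $\tau(v)$, and their other scores are $0$.

Fix a clause $(u,v,r,s)$. The vector $y$ contributes at most $4$ in absolute value to any score. So the best label of the second witness is $s'$, and the best label of the first is $r$ or $s'$. Put $b(i):=1_{\{\tau(i)=r\}}-1_{\{\tau(i)=s'\}}$. For the first witness,
\[
h_r-h_{s'}=\begin{cases}-3+2b(u)-2b(v)&\text{if }s\ne r,\\-3+2b(u)+2b(v)&\text{if }s=r.\end{cases}
\]
This is $1$ if the clause is satisfied and at most $-1$ otherwise. The scores of the two witnesses on label $s'$ add up to $23$. So their largest scores add up to $24$ if the clause is satisfied and to $23$ otherwise.
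\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:embed}}]
We compute with weights. Passing to multiplicities multiplies all costs and sizes by $M$, which does not affect clusterability. Constants in $O(\cdot)$ do not depend on $C_1$.

Call a clustering \emph{anchored} if it keeps the copies of each anchor and each variable together and puts anchor $j$ in cluster $j$. Its labels on the variables define an assignment $\tau$. Let $W_j$ be the total weight of the non-anchor points in cluster $j$, and let $[Y_j,V_j]$ be their weighted sum. With sums over the witnesses $[y,\beta]$ in cluster $j$,
\begin{equation}\label{eq:center}
Y_j=\sum_{\tau(v)=j}e_v+\eta\sum y,\qquad V_j=\eta\sum\beta,\qquad c_j=\frac{[Y_j,\,2Ne_j+V_j]}{N+W_j}.
\end{equation}
Here $\sum_jW_j=\ell+2Q\eta\le2\ell$, $\|Y_j\|^2=O(\ell)$ and $\|V_j\|=O(\eta Q)$. Using the anchors as centroids shows that the weighted cost is at most
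\begin{equation}\label{eq:costub}
\ell(1+2/N)+O(\eta Q)\le\ell+\tfrac12 .
\end{equation}

\emph{Part 1.} The anchors identify the clusters, so the $A^\tau$ are distinct. By \eqref{eq:center}, for every data point $x$ and all $i\ne j$,
\[
N\langle x,c_j\rangle=h_j(x,\tau)+O\big(\eta Q+\tfrac\ell N\big),\quad
N\|c_j\|^2=2+O\big(\tfrac\ell N\big),\quad
N\langle c_i,c_j\rangle=O\big(\tfrac\ell N\big).
\]
All the errors are $O(1/C_1)$. If $x$ has label $i$ in $A^\tau$, then $h_i(x,\tau)\ge h_j(x,\tau)+1$. Hence
\[
N\big(\|x-c_j\|^2-\|x-c_i\|^2\big)\ge2-O(1/C_1),\qquad N\|c_i-c_j\|^2=4+O(1/C_1).
\]
So $\delta\ge0.99/\sqrt N$ when $C_1$ is large. Every cluster has weight at least $N$. By \eqref{eq:costub}, the margin required for $f=1/(3\sqrt\ell)$ is at most $\frac23\sqrt{3/2}/\sqrt N<0.82/\sqrt N$.

\emph{Part 2.} The weighted cost of an anchored clustering is the weighted sum of all $\|x\|^2$ minus $\sum_j(N+W_j)\|c_j\|^2$. By \eqref{eq:center},
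\begin{align*}
(N+W_j)\|c_j\|^2&=\frac{2N+2(V_j)_j+\|Y_j\|^2+O(1/N)}{N+W_j}\\
&=2+\frac{2(V_j)_j+\|Y_j\|^2-2W_j}N+O\Big(\frac{\ell^2}{N^2}\Big).
\end{align*}
Let $S$ be the sum of the scores of the witnesses on their labels in this clustering. Expanding $\|Y_j\|^2$ gives $\sum_j\big(2(V_j)_j+\|Y_j\|^2\big)=\ell+2\eta S+O(\eta^2Q^2)$. Therefore
\[
\sum_j(N+W_j)\|c_j\|^2=2k-\frac{\ell+4Q\eta}N+\frac{2\eta S}N+O\Big(\frac{\eta^2Q^2}N+\frac{k\ell^2}{N^2}\Big).
\]
The error is $O(\eta/(C_1N))$, so it is at most $\eta/(4N)$. Multiplying by $M$, we obtain an explicit rational $\Gamma$ such that every anchored clustering has
\begin{equation}\label{eq:cost}
\Big|\phi-\Gamma+\frac{2(S-23Q)}N\Big|\le\frac1{4N}.
\end{equation}
For $A^\tau$ we have $S-23Q=F(\tau)$ by Lemma \ref{lm:score}.

\emph{Part 3.} An optimal clustering has distinct centroids, since a duplicate could be moved to a data point that is not a centroid. It also keeps copies together. Indeed, if copies of $x$ lay in two clusters, both centroids would be nearest to $x$ and one of them would differ from $x$. Moving a copy into that cluster and recomputing its mean would lower the cost.

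Now delete the witnesses, which cannot raise the cost. The anchors and variables are mutually orthogonal. Weight times squared norm is $2$ for an anchor and $1$ for a variable. For a cluster of such points, its weight times the squared norm of its mean is a weighted average of these values. If two anchors share a cluster, at most $k-1$ clusters contain an anchor. The weighted cost is then at least $(2k+\ell)-2(k-1)-1=\ell+1$, which exceeds \eqref{eq:costub}.

So an optimal clustering is anchored. Since $S$ is an integer, \eqref{eq:cost} shows that it maximizes $S$ among anchored clusterings. By Lemma \ref{lm:score} it is $A^\tau$ for a maximizer $\tau$ of $F$.

Finally, $n=M(kN+\ell)+2Q$ and all coordinates are rational with denominator $\sqrt{2N}$, which gives the time bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
For part 1, take $Q=0$ and $\ell=\lfloor1/(9f^2)\rfloor\ge1/(18f^2)$.

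For part 2 we use a standard consequence of ETH. For some $c_0>0$, no bounded-error algorithm computes the maximum cut value of multigraphs with $\nu$ vertices and $O(\nu)$ edges in time $O(2^{c_0\nu})$. This follows from the sparsification lemma \cite{IPZ} and the linear-size reductions from 3-SAT through NAE-3-SAT to Max-Cut \cite[Chapter 9]{Pap}.

Split the vertices into $\ell\ge2$ groups of at most $\lfloor\log_2k\rfloor$ vertices. For each group, fix a map from $[k]$ onto its two-colorings. Whether an edge is cut is then a function of two variables $u\ne v$; for an edge inside a group, $v$ is arbitrary. Add one clause for each pair of values that cuts the edge. Then $Q=O(k^2\nu)$, and $F^*:=\max F$ is the maximum cut value. Theorem \ref{thm:embed} gives a dataset of size $(k\nu)^{O(1)}$ that meets the promise with $1/f^2=9\ell$.

By \eqref{eq:costub}, $\phi_{opt}\le M(\ell+1)\le n$. Also $N\le n$, so $\phi_{opt}/n^2\le1/N$. Any cost between $\phi_{opt}$ and $(1+n^{-2})\phi_{opt}$ therefore lies in
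\[
\Gamma-\frac{2F^*}N+\Big[-\frac1{4N},\frac5{4N}\Big].
\]
These intervals are disjoint for different integers $F^*$. So solving the task determines the maximum cut value.

For (a), fix $k$ and take $\ell=\lceil\nu/\lfloor\log_2k\rfloor\rceil$. Then $k^{\epsilon/f^2}\le k^{9\epsilon}2^{18\epsilon\nu}$, and Max-Cut is solved in time $2^{O(\epsilon\nu)}\mathrm{poly}(\nu)$. For (b), fix $\ell=\lfloor1/(9f^2)\rfloor$ and take $k=2^{\lceil\nu/\ell\rceil}$. The total time is then $2^{O((\epsilon+1/\ell)\nu)}\mathrm{poly}(\nu)$. Both contradict ETH when $\epsilon$ and, in (b), $f$ are small enough.
\end{proof}

\paragraph{Replication.}
Fix $k$ and a function $f(n)=o(1/\sqrt{\log n})$. For a constant $\epsilon'>0$, replicate all points of the instance in (a) equally until $n=\Theta(2^{\epsilon'\nu})$. Optimal clusterings keep copies together, so they and their clusterability are unchanged. For large $\nu$ we have $f(n)\le1/(3\sqrt\ell)$. A polynomial-time exact algorithm for $f(n)$-clusterable instances would thus solve Max-Cut in time $\mathrm{poly}(2^{\epsilon'\nu})$ for every $\epsilon'$, contradicting ETH.

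\paragraph{Distance between the stationary points.}
By \eqref{eq:center}, the squared distance from $c_j$ to anchor $j$ is $O(\ell/N^2)$. So the centroids of any two $A^\tau$ satisfy $\sum_jn_j\|c_j-c_j'\|^2=O(Mk\ell/N)$. The orthogonality argument in Part 3 gives $\phi\ge M\ell$, so this distance is $O(k/N)\phi$.

\paragraph{The spectral norm.}
Let $D$ be the $n\times d$ matrix whose row for $x$ is $x$ minus the anchor of its cluster in $A^\tau$. The residual matrix comes from $D$ by subtracting cluster means. That is an orthogonal projection, so the residual matrix has spectral norm at most $\|D\|$. The entries $e_v$ in the variable rows form a matrix of norm $\sqrt M$. The rest of $D$ has squared Frobenius norm $O(M\ell/N+Q)=O(M/C_1)$. Hence $\|D\|\le1.1\sqrt M$, and
$\frac13\|D\|(n_i^{-1/2}+n_j^{-1/2})\le0.74/\sqrt N<\delta$.

\section{Appendix: proofs regarding the sketch}
Let $B_j$ have mean $o_j$, size $m_j$ and cost $\psi_j$. Write $o(x):=o_j$ for $x\in B_j$. Note that $\psi=O(\phi)$.

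\begin{proof}[\textbf{Proof of Lemma \ref{lm:ratio}}]
Put $n_{rj}:=|A_r\cap B_j|$ and $\chi:=\sum_{r,j}\frac{n_{rj}}{n_r}\big(1-\frac{n_{rj}}{m_j}\big)$. The cost $\psi_j$ is $1/m_j$ times the sum of squared distances over unordered pairs in $B_j$. By \eqref{eq:sep},
\[
\psi\ge\sum_j\sum_{r<s}\frac{n_{rj}n_{sj}}{m_j}f^2\phi\Big(\frac1{n_r}+\frac1{n_s}\Big)=f^2\phi\chi .
\]
This proves the lemma if $\chi\ge\frac1{16}$.

Otherwise, for each $r$ there is a $j$ with $n_{rj}>\frac{15}{16}m_j$. Different $r$ have different $j$, so we relabel to make $j=r$. For $j\ne r$ we then have $n_{rj}<m_j/16$. Hence $\frac{15}{16}(1-n_{rr}/n_r)\le\chi$, and $1-n_{rr}/n_r\le\frac1{15}$.

Let $\mu_r$ be the mean of $A_r\cap B_r$. Splitting the cost of $A_r$ between $A_r\cap B_r$ and its complement gives
$n_{rr}\|\mu_r-c_r\|^2\le(1-n_{rr}/n_r)\phi_r\le\phi_r/15$.
In the same way $n_{rr}\|\mu_r-o_r\|^2\le\psi_r/15$. So
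\[
m_r\|o_r-c_r\|^2\le\tfrac{16}{15}\cdot\tfrac2{15}(\phi_r+\psi_r)\le\tfrac17(\phi_r+\psi_r).
\]
Since $A$ assigns each point to its nearest centroid,
$\phi\le\sum_r\sum_{x\in B_r}\|x-c_r\|^2\le\psi+\frac17(\phi+\psi)$.
Thus $\phi\le\frac43\psi$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lm:sketch}}]
Choose $\Phi=2^i\psi\in[\phi/2,\phi]$ with $i$ an integer. By Lemma \ref{lm:ratio} there are $O(\log(2/f))$ possible values of $i$.

Put $u_x:=\|c_{r(x)}-o(x)\|$ and $U:=\sum_xu_x^2\le2\phi+2\psi=O(\phi)$. Let $p_r:=o_{j(r)}$ be a reference mean nearest to $c_r$. Then $\sum_rn_r\|c_r-p_r\|^2\le U$, so (S2) holds.

\paragraph{Step 1: few clusters are exceptional.}
By \eqref{eq:sep}, the open balls of radius $\rho_r$ around the $c_r$ are disjoint. Call $r$ \emph{regular} if
\begin{enumerate}
\item[(i)] $\|c_r-p_r\|<\rho_r/2$;
\item[(ii)] the ball of $r$ contains $o_j$ for at most one index $j$;
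\item[(iii)] $|A_r\triangle B_{j(r)}|\le n_r/2$.
\end{enumerate}
Otherwise call $r$ \emph{exceptional}. Since $n_r\rho_r^2=f^2\phi$, condition (i) fails at most $4U/(f^2\phi)$ times. At most that many balls contain no $o_j$. There are $k$ balls and $k$ reference means, so (ii) fails at most as often.

Let $r$ satisfy (i) and (ii). A point $x\in A_r\setminus B_{j(r)}$ has $u_x\ge\rho_r$. A point $x\in B_{j(r)}\setminus A_r$ has $u_x=\|c_{r(x)}-p_r\|\ge\rho_r/2$ by \eqref{eq:sep}. So if (iii) fails, the sum of $u_x^2$ over $A_r\triangle B_{j(r)}$ is at least $f^2\phi/8$. The indices $j(r)$ of such $r$ are distinct, so each point lies in at most two of these sets. Hence (iii) fails for at most $16U/(f^2\phi)$ of them.

The number $k'$ of exceptional clusters is therefore at most $\min\{k,O(1/f^2)\}$. For regular $r$ we put $N_r:=2m_{j(r)}\in[n_r,3n_r]$. Up to relabeling, the pairs $(p_r,N_r)$ of all regular clusters are determined by the $k'$ reference indices that they do not use.

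\paragraph{Step 2: few sizes are possible.}
For exceptional $r$, let $N_r$ be the power of two in $[n_r,2n_r)$. We show that it belongs to a list of $(2k/f)^{O(1)}$ numbers determined by $X$, $B$, $f$ and $\Phi$.

Call $B_j$ \emph{large} if $m_j>n_r+16U/\rho_r^2$. In that case some $y\in B_j\setminus A_r$ has $u_y\le\rho_r/4$. So some $c_s$ with $s\ne r$ lies within $\rho_r/4$ of $o_j$. Every $x\in A_r$ has $\|x-c_s\|\ge\|c_r-c_s\|/2\ge\rho_r/2$, and hence $\|x-o_j\|\ge\rho_r/4$.

Suppose at least half of $A_r$ lies in large reference clusters. Define
\[
\kappa(N):=\big|\{x:\|x-o(x)\|^2\ge f^2\Phi/(16N)\}\big| .
\]
Then $\kappa(N_r)\ge N_r/4$. Summing a geometric series for each point gives
\[
\sum_{N=1,2,4,\dots}\frac{\kappa(N)}N\le\sum_x\frac{32\|x-o(x)\|^2}{f^2\Phi}=O(1/f^2).
\]
So only $O(1/f^2)$ powers of two satisfy $\kappa(N)\ge N/4$.

Otherwise some $B_j$ that is not large contains at least $n_r/(2k)$ points. Then $\Omega(f^2)m_j\le N_r\le4km_j$. Over all $j$, this allows $O(k\log(2k/f))$ powers of two.

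\paragraph{Step 3: the encoding.}
Put $g_r:=\lfloor16\|c_r-p_r\|^2/\sigma_r^2\rfloor$ and $a_r:=g_r\sigma_r^2/16$, so that (S3) holds. By (S1), $\sum_rg_r\le128U/(f^2\phi)=O(1/f^2)$. We encode $(g_r)$ by listing each label $r$ exactly $g_r$ times.

The string consists of $i$, the unused reference indices, the pairs $(j(r),N_r)$ of the exceptional clusters, and the list for $(g_r)$. Its length is $O(f^{-2}\log k+k'\log(2k/f))$. If $k\ge1/f$, then $k'\log(1/f)=O(f^{-2}\log k)$. If $k<1/f$, then $k'\log(1/f)\le f^{-1}\log(1/f)=O(f^{-2})$. So the length is $O(f^{-2}\log k)$, and we pad it to a fixed length of this order.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lm:labels}}]
By (S1) and (S3), $\|c_r-p_r\|\le\sqrt{a_r}+\rho_r/4$. So for all $x$ and $r$,
\begin{equation}\label{eq:dr}
\|x-c_r\|\le\sqrt2\,d_r(x)+\rho_r/4 .
\end{equation}

\emph{Part 1.} Let $s$ minimize $d_s(x)$, with value $d_0$. We may assume that $s\ne r:=r(x)$. Then $\|x-c_s\|\ge\|c_r-c_s\|/2\ge\rho_s/2$, so \eqref{eq:dr} gives $\|x-c_r\|\le\|x-c_s\|\le3d_0$. By (S2), $\|c_r-p_r\|\le\|c_r-p_s\|\le4d_0$. Hence $d_r(x)^2\le(7d_0)^2+(4d_0)^2\le R_x^2$.

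\emph{Part 2.} By (S2) and (S3), $\sum_xd_{r(x)}(x)^2\le\phi+2\sum_rn_r\|c_r-p_r\|^2=O(\phi)$.

\emph{Part 3.} By \eqref{eq:sep} and \eqref{eq:dr}, $\rho_r+\rho_s\le2\sqrt2R_x+(\rho_r+\rho_s)/4$. So $\sigma_r+\sigma_s\le\rho_r+\rho_s\le4R_x$, and $\|c_r-p_r\|\le R_x+\rho_r/4\le2R_x$.
\end{proof}

\section{Appendix: proof of Theorem \ref{thm:upper}}
Fix a fitting sketch. Until the final proof, expectations and probabilities refer to the guided run. Say that $x$ is \emph{wrong} in round $t$ if $s_x\ne r(x)$ in that round. In that case put
\[
z_{x,t}:=2^t(\sigma_{r(x)}+\sigma_{s_x})/R_x ,
\]
and otherwise put $z_{x,t}:=0$. A wrong point has two candidate labels, so $R_x>0$ by Lemma \ref{lm:labels}. Let $H(z):=z+z^2$.

\begin{lm}\label{lm:mistakes}
For every $x$, $\ E\sum_{t=0}^TH(z_{x,t})=O(1)$. With probability at least $\frac12$, no point is wrong in round $T$.
\end{lm}

\begin{proof}
Fix $x$ with $|L_x|\ge2$, since other points are never wrong. Let $r:=r(x)$. By Lemma \ref{lm:labels}, $z_{x,0}\le4$.

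For $t\ge1$ we have $\theta^t_s=\theta^*_s+2^{-t}\sigma_sZ_s/\Lambda$ with standard Gaussian vectors $Z_s$. Put
\[
\zeta_t:=\max_{s\in L_x}\frac{|\langle x-p_s,Z_s\rangle|}{\Lambda R_x}.
\]
The law of $\zeta_t$ does not depend on $t$; let $\zeta$ have this law. Since $\|x-p_s\|\le R_x$ for $s\in L_x$, a union bound gives $Pr\{\zeta\ge u\}\le2k^{1-32u^2}$. As $k\ge2$,
\begin{equation}\label{eq:tail}
k\,Pr\{\zeta\ge u\}\le8\cdot2^{-32u^2}\qquad\text{for }u\ge\tfrac14 .
\end{equation}

The expression that the algorithm minimizes over $s$ equals
\[
\|x-c_s\|^2-\big(\|\theta_s^*\|^2-a_s\big)-\frac{2^{1-t}\sigma_s}\Lambda\langle x-p_s,Z_s\rangle+2^{-t}R_x\sigma_s .
\]
Suppose it selects $s\ne r$. Comparing with $r\in L_x$ and using \eqref{eq:sep}, (S1) and (S3), we get
\[
(\sigma_r+\sigma_s)^2\le\frac{\sigma_s^2}{16}+2^{1-t}R_x\zeta_t(\sigma_r+\sigma_s)+2^{-t}R_x(\sigma_r-\sigma_s).
\]
Absorb the first term on the right into the left side, and divide by $2^{-t}R_x(\sigma_r+\sigma_s)$:
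\begin{equation}\label{eq:wrong}
\frac{z_{x,t}}2\le2\zeta_t+\frac{\sigma_r-\sigma_s}{\sigma_r+\sigma_s}.
\end{equation}
Because $H(z/2)\le H(z)/2$, for every sequence $y_t=2^ty_0$ with $y_0>0$ we have
\begin{equation}\label{eq:geom}
\sum_tH(y_t)1_{\{y_t\le u\}}\le2H(u).
\end{equation}

\paragraph{Case 1:} $\sigma_s\le3\sigma_r$.
Put $y_t:=2^{t+2}\sigma_r/R_x$, which does not depend on $s$. Then $z_{x,t}\le y_t\le4z_{x,t}$, and \eqref{eq:wrong} gives $y_t\le16\zeta_t+8$. By \eqref{eq:geom} and \eqref{eq:tail}, such rounds contribute in expectation at most
\[
\sum_{t\ge1}H(y_t)\,Pr\{y_t\le16\zeta+8\}\le2E\,H(16\zeta+8)=O(1).
\]

\paragraph{Case 2:} $\sigma_s>3\sigma_r$.
The last term of \eqref{eq:wrong} is below $-\frac12$, so $z_{x,t}+1\le4\zeta_t$. For each fixed $s$, apply \eqref{eq:geom} to $y_t:=2^t(\sigma_r+\sigma_s)/R_x$. Summing over at most $k$ labels $s$, such rounds contribute in expectation at most
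\[
2k\,E\big[H(4\zeta)1_{\{\zeta\ge1/4\}}\big],
\]
which is $O(1)$ by \eqref{eq:tail}. This proves the first claim.

For the second, $\sigma_r^2\ge f^2\phi/(8n)$ and $R_x^2=O(\phi)$. So $2^T\sigma_r/R_x\ge10n$ when $C_2$ is large. By \eqref{eq:wrong}, $x$ can be wrong in round $T$ only if $\zeta_T\ge2n$. By \eqref{eq:tail} and a union bound, some point is wrong with probability at most $8n2^{-128n^2}\le\frac12$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lm:kl}}]
The claim about the output is in Lemma \ref{lm:mistakes}. By the chain rule, $\mathrm{KL}(P^*\|P)$ is the expected sum of the conditional relative entropies of the draws.

\paragraph{Poisson draws.}
For a pair $(x,r)$ in a given round, write $q:=w_xz$ and $\lambda:=q/(k^2(1+z^2))$. The relative entropy of the draw is $\lambda$ if $r\ne r(x)$, and $q\ln(q/\lambda)-q+\lambda$ if $r=r(x)$.

Fix $x$ and a pair of labels $(r,s)$. The value of $z$ doubles with $t$, so the sum over $t$ of $z/(1+z^2)\le\min\{z,1/z\}$ is at most $4$. There are at most $k^2$ pairs. So all the terms $\lambda$ add up to at most $4\sum_xw_x$.

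The term $q\ln(q/\lambda)$ occurs only when $x$ is wrong, and then $z=z_{x,t}$. Since $\ln(1+z^2)\le z$, it is at most $w_xz_{x,t}(2\ln k+z_{x,t})$.

\paragraph{Gaussian draws.}
Given the past, including the Poisson draws of round $t$, the relative entropy of the draw of $\theta^{t+1}$ is
\begin{equation}\label{eq:gauss}
2\cdot4^t\Lambda^2\sum_r\frac{\|\hat\theta_r-\theta_r^*\|^2}{\sigma_r^2}.
\end{equation}
We average this over those Poisson draws. The vectors $\omega_{x,\cdot}$ are independent for different $x$, and $E\,\omega_{x,r}=1_{\{x\in A_r\}}$. If $x$ is not wrong, $\omega_{x,\cdot}$ is deterministic. If $x$ is wrong, only the entries $r(x)$ and $s_x$ are random, and each has variance $1/(w_xz_{x,t})$. Now
\[
\hat n_r(\hat\theta_r-\theta_r^*)=\sum_x\big(\omega_{x,r}-1_{\{x\in A_r\}}\big)(x-p_r)+(n_r-\hat n_r)\theta_r^* .
\]
Since $n_r\in[N_r/4,N_r]$, we have $|n_r-\hat n_r|\le|n_r-\sum_x\omega_{x,r}|$. Also $\hat n_r\ge N_r/4$. With part 3 of Lemma \ref{lm:labels}, this gives
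\[
E\|\hat\theta_r-\theta_r^*\|^2\le\frac{32}{N_r^2}\sum_x\mathrm{Var}(\omega_{x,r})\big(\|x-p_r\|^2+\|\theta_r^*\|^2\big)\le\frac{160}{N_r^2}\sum_x\mathrm{Var}(\omega_{x,r})R_x^2 .
\]
Substitute $1/N_r=\sigma_r^2/(f^2\Phi)$. The average of \eqref{eq:gauss} is then at most
\[
320\Lambda^2\sum_{x\text{ wrong}}\frac{4^tR_x^2\big(\sigma_{r(x)}^2+\sigma_{s_x}^2\big)}{(f^2\Phi)^2\,w_xz_{x,t}}
\le320\Lambda^2\sum_xw_xz_{x,t},
\]
because the numerator is at most $z_{x,t}^2R_x^4=z_{x,t}^2w_x^2(f^2\Phi)^2$.

\paragraph{Total.}
Since $\Lambda^2=64\ln k$, the two parts give
\[
\mathrm{KL}(P^*\|P)\le4\sum_xw_x+O(\log k)\sum_xw_x\,E\sum_tH(z_{x,t}).
\]
This is $O(f^{-2}\log k)$ by Lemmas \ref{lm:labels} and \ref{lm:mistakes}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
By Lemma \ref{lm:sketch}, the sketch fits $A$ with probability at least $k^{-O(1/f^2)}$. Given a fitting sketch, let $G$ be the event that the run returns $A$. The data processing inequality gives
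\[
\mathrm{KL}(P^*\|P)\ge P^*(G)\ln\frac1{P(G)}-\ln2 .
\]
By Lemma \ref{lm:kl}, $P^*(G)\ge\frac12$ and so $P(G)\ge k^{-O(1/f^2)}$. Multiplying the two probabilities proves the main claim.

The law of the algorithm does not depend on $A$, and different outputs are disjoint events. This proves part 1.

For part 2, make $\lceil100k^{2C/f^2}\rceil$ independent runs and keep the outputs that satisfy Definition \ref{def:f}. By part 1, the probability of missing some $f$-clusterable clustering is at most $k^{C/f^2}\exp(-100k^{C/f^2})<0.01$. Decoding a sketch takes $O(nd+n\log n)+(k/f)^{O(1)}$ operations. Each of the $T+1$ rounds, and the final test, takes $O(ndk)$. The total is $k^{O(1/f^2)}nd\log n$. If an optimal clustering is $f$-clusterable, the cheapest listed clustering is optimal.
\end{proof}

\end{document}
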